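# Stale Ranks in Doubly-regularized Spectral Risk Minimization: Persistent Oscillations and the Exact Complexity of PSG-SRM

Claude

*Autonomous unpublished manuscript*

## Abstract

Spectral risk minimization weights each sample by the rank of its loss. PROSPECT and its proximal extension PSG-SRM read these ranks from a table in which one loss is refreshed per iteration. We ask what the unequal ages of the entries can make the algorithm do. We show that the table can implement any continuous, translation-invariant feedback law, although the objective is strongly convex. For every non-uniform bounded spectral density, this yields an $\ell_1$-regularized problem with $n$ samples on which PSG-SRM oscillates for $e^{\Omega(n)}$ iterations at every learning rate between $C/n$ and $1/C$. The dimension and condition numbers of this problem do not depend on $n$. We also prove a matching convergence theorem, and so determine the worst-case complexity of the best-tuned method up to constant factors. For small shift costs, it equals the complexity of full-batch proximal gradient descent.

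## 1 Introduction

Spectral risk minimization (SRM) trains a model against an adversary who reweights the samples. Its doubly-regularized form is

$$\min_{w\in\mathbb R^d}F(w):=\mathcal R_\sigma(\ell(w))+g(w),\qquad \mathcal R_\sigma(l):=\max_{q\in\mathcal P(\sigma)}\{q^\top l-\nu n\|q-1_n/n\|^2\}.\tag{1}$$

Here $\ell(w)\in\mathbb R^n$ lists the losses, and $\mathcal P(\sigma)$ is the convex hull of the permutations of a probability vector $\sigma_1\le\dots\le\sigma_n$. The quadratic term is the $\chi^2$ **distribution shift regularization (DSR)** with shift cost $\nu>0$. The convex function $g$ is the **non-differentiable regularization (NDR)**.

Exact weights require all $n$ losses. PROSPECT (Mehta et al., 2024a) instead computes weights from a table of old losses. The paper [PSG] adds a proximal step and calls the method PSG-SRM. It states that, for any fixed shift cost and large $n$, a learning rate of order $n^{-1/2}$ gives accuracy $\varepsilon$ in $\mathcal O(n\ln(n/\varepsilon))$ iterations.

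This is plausible, because SAG (Schmidt et al., 2017) tolerates equally stale gradients at a learning rate independent of $n$. However, Lemma 2 of [PSG] treats the stochastic gradient as unbiased, which amounts to assuming that the table is up to date. We therefore ask: **what can a table of losses of different ages make the algorithm do, and what does this cost?**

The question is **difficult** for three reasons. **1.** The objective is strongly convex, so there is no spurious minimizer. **2.** A linearized analysis misses the main effect (see Theorem 4). **3.** A counterexample must survive sampling noise over learning rates that differ by a factor of order $n$.

**Our contributions** are as follows.

**1.** We prove linear convergence for every shift cost, with a bound that is polynomially smaller than the one known for PROSPECT at small shift costs. The proof also covers the single-index variant used in practice.

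**2.** We show that the loss table can realize an arbitrary translation-invariant feedback law. One such law keeps the iterates oscillating for exponential time. This disproves the rate stated in [PSG] and shows that our bound is tight.

**3.** We recover a rate independent of the shift cost, over a wide range of shift costs, when the weights are affine in the table and vary moderately.

Table 1 compares the bounds.

Table 1: Iteration counts without the logarithmic factor. The condition numbers are defined in (2). The second row is taken from Table 1 of Mehta et al. (2024b).

| Method | Condition | Iterations |
|---|---|---|
| PROSPECT | $\kappa_\nu$ below a constant | $\mathcal O(n+\kappa_\sigma\kappa)$ |
| PROSPECT | small $\nu$ | $\mathcal O(n\max\{\kappa_\nu+\kappa_\sigma\kappa,\ n\kappa^2\kappa_\nu^2,\ \kappa_\nu^3\})$ |
| DRAGO (primal-dual) | any $\nu$ | $\mathcal O(n+\kappa_\sigma\kappa+n\sqrt{\kappa_\nu})$ |
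| PSG-SRM, as stated in [PSG] | large $n$ | $\mathcal O(n)$, refuted by Theorem 3 |
| **PSG-SRM, Theorem 1** | any $\nu$ | $\mathcal O(n+\kappa_\sigma\kappa+n\kappa_\nu)$ |
| **PSG-SRM, Corollary 1** | $\kappa,\kappa_\nu$ above a constant | $\Omega(\kappa+n\kappa_\nu)$ |
| **PSG-SRM, Theorem 4** | fixed pooling, $\kappa_\nu\le\sqrt n/40$ | $\mathcal O(n+\kappa_\sigma\kappa)$ |

## 2 Preliminaries and Related Works

### 2.1 Setting and Algorithm

**Assumption 1.** The function $g$ is proper, lower semicontinuous and convex, with domain $\mathcal W$. Each $\ell_i$ is $\mu$-strongly convex and $L$-smooth on $\mathbb R^d$, and $\|\nabla\ell_i\|\le G$ on $\mathcal W$.

[PSG] imposes the gradient bound on all of $\mathbb R^d$, where it contradicts strong convexity. We read it as a bound on $\mathcal W$, which contains every iterate. Put

$$\gamma:=\frac{G^2}{2\nu},\qquad \kappa:=\frac L\mu,\qquad \kappa_\nu:=\frac\gamma\mu,\qquad \kappa_\sigma:=n\sigma_n.\tag{2}$$

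The maximizer $q(l)=\nabla\mathcal R_\sigma(l)$ in (1) is the Euclidean projection of $1_n/n+l/(2n\nu)$ onto $\mathcal P(\sigma)$. Hence $\mathcal R_\sigma$ is convex and $1/(2n\nu)$-smooth, and $f:=\mathcal R_\sigma\circ\ell$ is $(L+\gamma)$-smooth on $\mathcal W$. Let $w^*$ minimize $F$, and put $l^*:=\ell(w^*)$ and $q^*:=q(l^*)$.

**Algorithm 1: PSG-SRM.** Start at $w\in\mathcal W$, with $\zeta_i=z_i=w$ for all $i$ and $\rho=q(\ell(w))$. Repeat:

1. Set $l_k=\ell_k(\zeta_k)$ for all $k$, and $q=q(l)$.
2. Draw $i$ and $j$, each uniform on $[n]$, with the pair independent of the past.
3. Form $v=nq_i\nabla\ell_i(w)-n\rho_i\nabla\ell_i(z_i)+\sum_k\rho_k\nabla\ell_k(z_k)$.
4. Store $\zeta_j\leftarrow w$, $z_i\leftarrow w$ and $\rho_i\leftarrow q_i$.
5. Update $w\leftarrow\operatorname{prox}_{\eta g}(w-\eta v)$.

[PSG] draws $i$ and $j$ independently. All our results allow any coupling, including $i=j$.

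We write $w^{(t)}$ for the iterate after $t$ steps and $\mathbb E_t$ for the conditional expectation. Within one step we drop $t$ and mark the next value by $^+$.

### 2.2 Bias and Variance Reduction

Step 3 is the SAGA control variate (Defazio et al., 2014). Its mean $\bar v:=\sum_iq_i\nabla\ell_i(w)$ generally differs from $\nabla f(w)$.

Mehta et al. (2024a) control this bias for convex losses with a ridge term. Their proof uses independent indices, while their experiments use one index. Fidon et al. (2022) also keep stale losses, but refresh them by weighted sampling.

DRAGO and its extensions (Mehta et al., 2024b; 2025) and SOREL (Ge & Jiang, 2025) move the weights by proximal dual steps. Our lower bound does not apply to them.

### 2.3 Cycles in Learning Dynamics

Cycles are known for fictitious play (Shapley, 1964) and for the heavy-ball method on strongly convex functions (Lessard et al., 2016; Goujaud et al., 2023). Andrade et al. (2021) show that learning in matrix games can approximate very general dynamics.

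We borrow the strategy of proving expressiveness first and then choosing a bad orbit. We also use the pseudo-trajectory viewpoint of Benaïm (1999). We know of no earlier non-convergence result for the uniformly refreshed loss table with $\nu>0$.

## 3 Methodology

### 3.1 Convergence at Small Learning Rates

We measure staleness by $U:=\frac1n\sum_i\|w-\zeta_i\|^2$ and variance by $\Sigma:=\mathbb E_t\|v-\bar v\|^2$. The table acts as an inexact oracle in the sense of Devolder et al. (2014), with error $\gamma U$.

**Lemma 1** (Descent with a Stale Table)**.** *Let $\eta\le1/(4L+8\gamma)$. For every $w'\in\mathcal W$ determined by the past,*

$$\mathbb E_t\big[\|w^+-w'\|^2+\tfrac14\|w^+-w\|^2\big]\le\|w-w'\|^2-2\eta\big(\mathbb E_tF(w^+)-F(w')\big)+2\eta\gamma U+2\eta^2\Sigma.$$

As in Mehta et al. (2024a) and [PSG], define

$$Q:=\frac1n\sum_i\|nq_i\nabla\ell_i(w)-nq_i^*\nabla\ell_i(w^*)\|^2,\qquad S:=\frac1n\sum_i\|n\rho_i\nabla\ell_i(z_i)-nq_i^*\nabla\ell_i(w^*)\|^2.$$

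Also put $D:=F(w)-F(w^*)$.

**Lemma 2.** *We have $\Sigma\le2Q+2S$, $\ \mathbb E_tS^+=(1-\frac1n)S+\frac1nQ$, and*

$$Q\le4\gamma^2U+8(\kappa_\sigma L+\gamma)D.$$

Both lemmas are proved in Appendix A.1. **The key step is to apply Lemma 1 with the stored points $\zeta_i$ as comparators.** This charges the growth of $U$ to function gaps, with no extra condition number.

**Theorem 1** (Convergence)**.** *If $\eta\le1/\big(216(\kappa_\sigma L+n\gamma+n\mu)\big)$, then*

$$\mathbb E\|w^{(t)}-w^*\|^2\le\frac{3D^{(0)}}\mu\Big(1-\frac{\eta\mu}4\Big)^t.$$

Appendix A.2 contains the proof. It uses strong convexity only through $D\ge\frac\mu2\|w-w^*\|^2$. The theorem therefore also covers the objective of PROSPECT, with the ridge term placed in $g$.

### 3.2 The Loss Table as a Feedback Controller

Throughout Sections 3.2 and 3.3, $\sigma_i=\int_{(i-1)/n}^{i/n}s$ for a fixed density $s$ on $[0,1]$. We assume that $s$ is bounded, nondecreasing and not almost everywhere constant. This covers the CVaR, extremile and exponential spectra. Constants may depend on $s$, but never on $n$ or $\eta$.

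Suppose all losses share a slope along a coordinate $x$, and the NDR cancels that slope. A common term has no effect on the true weights. It does affect the table, whose entries were evaluated at different values of $x$. The projection onto $\mathcal P(\sigma)$ then turns these differences into nonlinear statistics of the past of $x$.

To make this precise, define the **memory** of a sequence $x^{(t)}\in[-1,1]$ as the probability measure

$$M^{(0)}=\delta_{x^{(0)}},\qquad M^{(t+1)}=(1-\tfrac1n)M^{(t)}+\tfrac1n\delta_{x^{(t)}}.$$

Write $\bar M$ for the mean of $M$, and $\operatorname{spr}(M):=\int(x-\bar M)_+\,dM$ for its spread.

A **feedback law** is a weakly continuous map $H$ from probability measures on $[-1,1]$ to $[-1,1]$ that takes equal values on measures that are translates of each other. The sequence **$\varepsilon$-follows** $H$ up to time $T$ if

$$\sum_{t\in\mathcal T}|x^{(t)}-H(M^{(t)})|\le\varepsilon n$$

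for every set $\mathcal T$ of at most $n$ consecutive times in $[0,T)$.

**Theorem 2** (Realization)**.** *For every feedback law $H$ and $\varepsilon\in(0,1)$, there are constants $k,L_0,G,\nu,C$ with the following property. For all $n\ge C$ and $\vartheta\in(0,1]$, some instance in the variables $w=(x,y)$ satisfies Assumption 1 with*

$$\mathcal W=[-1,1]\times[0,2]^k,\qquad\mu=\vartheta/2,\qquad L=\vartheta L_0,$$

*and, for every starting point and every $\eta\in[C/n,1/C]$:*

*(a) with probability at least $1-e^{-n/C}$, the sequence $x^{(t)}$ $\varepsilon$-follows $H$ up to time $e^{n/C}$;*

*(b) $\big|\mathbb E[y_1^{(t)}-y_1^*-\operatorname{spr}(M^{(t)})]\big|\le\varepsilon$ for all $t\ge n$.*

*Moreover, $D^{(0)}\le C$, and all loss values on $\mathcal W$ lie in an interval of length $3\nu$. If $\vartheta=1$, then $g$ is linear on $\mathcal W$.*

The construction is in Appendix A.3. The parameter $\vartheta$ moves curvature from the losses into the NDR, and is needed only for Corollary 1.

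It remains to choose a bad law. It must start oscillating from a fresh table and correct its own errors, without seeing the absolute position of the memory.

**Lemma 3** (Robust Oscillator)**.** *There are a feedback law $H$ and constants $\varepsilon_0,\alpha>0$ such that the following holds for all large $n$. Suppose $x^{(0)}=1$ and $x^{(t)}$ $\varepsilon_0$-follows $H$ up to time $T$. Then, for every $t\in[20n,T]$, two of $x^{(t-20n)},\dots,x^{(t-1)}$ differ by at least $1$, and $\operatorname{spr}(M^{(t)})\ge\alpha/2$.*

Appendix A.4 gives the proof. The law reads a phase from polynomial moments of the memory and returns the cosine of that phase.

### 3.3 Non-convergence and Computational Complexity

**Theorem 3** (Persistent Oscillation)**.** *There are constants $d,L,G,\nu,C$ such that, for every $n\ge C$, some instance satisfying Assumption 1 with $\mu=1/2$ and some starting point have the following properties. The NDR is an $\ell_1$ penalty restricted to a rotated box. For every $\eta\in[C/n,1/C]$,*

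$$\|\mathbb Ew^{(t)}-w^*\|\ge1/C\qquad\text{for all }20n\le t\le e^{n/C}.$$

*The same bound holds for any fixed convex combination of these iterates. With probability at least $1-e^{-n/C}$, every $20n$ consecutive iterates before time $e^{n/C}$ include two at distance at least $1$.*

A learning rate of order $n^{-1/2}$ lies in this range for large $n$. Thus Theorem 1 of [PSG] fails under Assumption 1.

Now fix $\mu,L,\gamma$. Let $T(\eta,\varepsilon)$ be the least $T$ such that

$$\mathbb E\|w^{(t)}-w^*\|^2\le\varepsilon D^{(0)}/\mu\qquad\text{for all }t\ge T,$$

on every instance satisfying Assumption 1 with $G^2/(2\nu)\le\gamma$, and from every starting point.

**Corollary 1** (Exact Complexity)**.** *There is a constant $C$ such that, if $n,\kappa,\kappa_\nu\ge C$ and $\varepsilon\le1/(C\kappa_\nu)$, then*

$$T(\eta,\varepsilon)\ge e^{n/C}\qquad\text{whenever}\quad\frac C{n\gamma}\le\eta\le\frac1L.$$

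*If also $(\kappa+n\kappa_\nu)\ln(1/\varepsilon)\le e^{n/C}$, then*

$$\min_{0<\eta\le1/L}T(\eta,\varepsilon)=\Theta\big((\kappa+n\kappa_\nu)\ln(1/\varepsilon)\big).$$

Both results are proved in Appendix A.5. The learning rate in Theorem 1 thus has the largest possible order.

Full-batch proximal gradient descent uses $\mathcal O(n(\kappa+\kappa_\nu)\ln(1/\varepsilon))$ sample evaluations. When $\gamma\ge L$, PSG-SRM has no worst-case advantage over it.

### 3.4 Fast Convergence under Fixed Pooling

The map $q(l)$ is piecewise affine. On each piece, the Pool Adjacent Violators algorithm partitions the samples into fixed pools. We say that an instance has **fixed pooling** if, for all $l,l'\in\prod_i\ell_i(\mathcal W)$,

$$q(l)=q^*+J(l-l^*),\qquad|q_i(l)-q_i(l')|\le q_i^*\quad(i\in[n]).\tag{3}$$

Here $J=(I-\Pi)/(2n\nu)$, and $\Pi$ averages over the blocks of one partition of $[n]$.

**Theorem 4.** *Suppose (3) holds, $n\ge2$ and $\kappa_\nu\le\sqrt n/40$. If $\eta\le\min\{1/(48\kappa_\sigma L),1/(n\mu)\}$, then*

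$$\mathbb E\|w^{(t)}-w^*\|^2\le2(\kappa+\kappa_\nu)\Big(1-\frac{\eta\mu}4\Big)^t\|w^{(0)}-w^*\|^2.$$

*For the $0.5$-CVaR and the $2$-extremile, (3) holds whenever all loss values on $\mathcal W$ lie in an interval of length $\nu/2$.*

See Appendix A.6 for the proof. On these instances, the bound improves on that of DRAGO by a factor of up to order $n^{1/4}$. The length $\nu/2$ is sharp up to a constant, because the oscillating instances have loss range at most $3\nu$.

## 4 Conclusion and Discussion

A stale loss table can act as a nonlinear controller driven by the history of the iterates. In the worst case, this forces a learning rate of order at most $\nu/(nG^2)$, and Theorem 1 gives the resulting complexity. Under fixed pooling, a learning rate up to order $\sqrt n$ times larger is safe.

The lower bound has limitations. Its constants are very large and its losses are specially constructed, so it does not contradict the experiments of [PSG]. We have run no experiments of our own. It concerns the $\chi^2$ DSR, bounded domains and constant learning rates at most $1/L$. The KL penalty, time-varying learning rates and least-squares losses remain open.

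# A Theoretical Details

We use three standard facts.

- For a convex $\beta$-smooth function $h$, the Bregman divergence $B_h(a,b):=h(a)-h(b)-\langle\nabla h(b),a-b\rangle$ satisfies $\|\nabla h(a)-\nabla h(b)\|^2\le2\beta B_h(a,b)$.
- A vector with sum $1$ lies in $\mathcal P(\sigma)$ if and only if, for every $j$, its $j$ smallest entries sum to at least $\sigma_1+\dots+\sigma_j$ (Rado, 1952).
- Martingale differences with $|\xi_t|\le c_t$ satisfy $\Pr(|\sum\xi_t|>a)\le2\exp(-a^2/(2\sum c_t^2))$ (Azuma's inequality).

## A.1 Proofs of Lemmas 1 and 2

*Lemma 1.* Put $\hat f:=\mathcal R_\sigma(l)+q^\top(\ell(w)-l)$. Convexity of $\mathcal R_\sigma$ and of the losses gives

$$f(w')\ge\hat f+\langle\bar v,w'-w\rangle.$$

Since $\|\ell(w^+)-l\|^2\le2nG^2(\|w^+-w\|^2+U)$, their smoothness gives

$$f(w^+)\le\hat f+\langle\bar v,w^+-w\rangle+(\tfrac L2+\gamma)\|w^+-w\|^2+\gamma U.$$

Optimality of the proximal step gives

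$$2\eta\big(\langle v,w^+-w'\rangle+g(w^+)-g(w')\big)\le\|w-w'\|^2-\|w^+-w'\|^2-\|w^+-w\|^2.$$

Combining the three inequalities leaves the noise term $2\eta\langle\bar v-v,w^+-w'\rangle$. Its conditional mean is

$$2\eta\,\mathbb E_t\langle\bar v-v,w^+-w\rangle\le2\eta^2\Sigma+\tfrac12\mathbb E_t\|w^+-w\|^2.$$

Finally, $\frac12-\eta(L+2\gamma)\ge\frac14$. $\square$

*Lemma 2.* The variance of $v$ is at most $\mathbb E_t\|nq_i\nabla\ell_i(w)-n\rho_i\nabla\ell_i(z_i)\|^2\le2Q+2S$. Each summand of $S$ is replaced by the corresponding summand of $Q$ with probability $1/n$, which gives the recursion.

Put $B_i:=B_{\ell_i}(w,w^*)$ and $B_{\mathcal R}:=B_{\mathcal R_\sigma}(\ell(w),l^*)$. Since $-\nabla f(w^*)\in\partial g(w^*)$, we have $D\ge B_{\mathcal R}+\sum_iq_i^*B_i$. Adding and subtracting $nq_i^*\nabla\ell_i(w)$ in $Q$ yields

$$\begin{aligned}Q&\le4nG^2\|q-q(\ell(w))\|^2+4nG^2\|q(\ell(w))-q^*\|^2+4\kappa_\sigma L\sum_iq_i^*B_i\\&\le4\gamma^2U+8\gamma B_{\mathcal R}+4\kappa_\sigma L\sum_iq_i^*B_i.\qquad\square\end{aligned}$$

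## A.2 Proof of Theorem 1

Put $X:=\|w-w^*\|^2$ and $\bar D:=\frac1n\sum_i(F(\zeta_i)-F(w^*))$. Then $\mathbb E_t\bar D^+=(1-\frac1n)\bar D+\frac1nD$.

Because $\|w^+-\zeta_j\|^2\ge\frac12\|w-\zeta_j\|^2-\|w^+-w\|^2$, every outcome satisfies

$$U^+\le\frac1n\sum_i\|w^+-\zeta_i\|^2+\frac2n\|w^+-w\|^2-\frac1{2n}\|w-\zeta_j\|^2.$$

Average Lemma 1 over $w'=\zeta_i$ and use $F(w^+)\ge F(w^*)$:

$$\mathbb E_tU^+\le(1-\tfrac1{2n})U+2\eta\bar D+2\eta\gamma U+2\eta^2\Sigma+\tfrac2n\mathbb E_t\|w^+-w\|^2.\tag{4}$$

Consider the Lyapunov function

$$V:=X+2\eta D+\tfrac18U+\tfrac12n\eta\bar D+9n\eta^2S.$$

Add one eighth of (4) to Lemma 1 with $w'=w^*$. The latter absorbs the term in $\|w^+-w\|^2$. With $\Sigma\le2Q+2S$ and the recursions for $\bar D$ and $S$, we obtain

$$\mathbb E_tV^+\le X+\tfrac\eta2D+(1-\tfrac1{2n})\big(\tfrac18U+\tfrac12n\eta\bar D+9n\eta^2S\big)+\tfrac94\eta\gamma U+\tfrac{27}2\eta^2Q.$$

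By Lemma 2 and the bound on $\eta$, the last two terms total at most $\frac1{32n}U+\frac\eta2D$. Also $\eta D\le\frac32\eta D-\frac{\eta\mu}4X$, and $\eta\mu\le1/n$. Therefore $\mathbb E_tV^+\le(1-\eta\mu/4)V$.

Initially $U=0$, $\bar D=D$ and $S=Q$. Hence $V^{(0)}\le X^{(0)}+3n\eta D^{(0)}\le3D^{(0)}/\mu$. $\square$

## A.3 Proof of Theorem 2

Constants are fixed in the order in which they are introduced. None depends on $n$, $\eta$ or $\vartheta$.

**Step 1: Approximating the law.** For $b\in[-2,2]$, the quantity $\int(x-\bar M-b)_+\,dM$ is continuous in $M$. Its second distributional derivative in $b$ is the centered translate of $M$. These quantities therefore separate the points of the compact space of centered translates, on which $H$ is a continuous function.

By the Stone–Weierstrass theorem, there are $b_1=0,b_2,\dots,b_k$ such that $H$ is within $\varepsilon/4$ of a polynomial in

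$$r(M):=\Big(\int(x-\bar M-b_j)_+\,dM\Big)_{j\le k}\in[0,2]^k.$$

Clip this polynomial to $[-1,1]$ and mollify it. We obtain a smooth $\Gamma:\mathbb R^k\to[-1,1]$, with bounded first and second derivatives, such that $|\Gamma(r(M))-H(M)|\le\varepsilon/2$.

Choose a smooth bounded $\chi$ with bounded derivative, with $|\chi''|\le1/4$, and with $\chi(x)=x$ on $[-1,1]$. Put

$$\varphi(x,y):=\tfrac12x^2-\chi(x)\Gamma(y)+\tfrac12\Gamma(y)^2+\tfrac A2\|y\|^2.$$

Its Hessian has $\varphi_{xx}\ge3/4$, while $\varphi_{xy}$ and $\varphi_{yy}-AI$ are bounded independently of $A$. For a large $A$, it is thus $\frac12$-strongly convex and $L_0$-smooth on $\mathbb R^{k+1}$.

The point $\hat w(M):=(\Gamma(r(M)),r(M))$ lies in $\mathcal W$ and satisfies

$$\nabla\varphi(\hat w(M))=(0,Ar(M)).\tag{5}$$

Let $R$ be the diameter of $\mathcal W$, and put $\varepsilon_1:=\varepsilon^2/(32AR)$.

**Step 2: The instance.** Let $s_0:=s(0+)$ and $\Lambda(p):=\int_0^ps$. The function $\Lambda$ is convex. Non-uniformity gives $s_0<1$ and $\Lambda(\frac12)<\frac12$. Fix $\omega>0$ with

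$$9\omega\le1-s_0,\qquad\Lambda(\tfrac12)\le\tfrac12-2\omega.$$

Step 3 will choose a small $\beta\le\omega/2$ and then a large $\nu$. Take disjoint groups $\mathcal I_1,\dots,\mathcal I_k$ of $m:=\lfloor\beta n/k\rfloor$ *probe* samples each. The remaining samples, the *anchors*, form $\mathcal I_0$. For large $n$ we have $n/m\le2k/\beta$. Define

$$\ell_i(w):=\vartheta\varphi(w)+2\nu\omega x+\frac{As_0}\omega\sum_jy_j+\begin{cases}0,&i\in\mathcal I_0,\\2\nu(s_0-1-\omega b_j)-\dfrac{An}{\omega m}y_j,&i\in\mathcal I_j,\ j\ge1.\end{cases}$$

Let $g$ equal $g_0:=(1-\vartheta)\varphi-2\nu\omega x$ on $\mathcal W$, and $+\infty$ elsewhere. All gradients are bounded on $\mathcal W$, so $G$ and $D^{(0)}$ are bounded. For any weights $q$,

$$\sum_iq_i\nabla\ell_i(w)+\nabla g_0(w)=\nabla\varphi(w)-(0,A\tilde r),\qquad\tilde r_j:=\frac1\omega\Big(\frac nm\sum_{i\in\mathcal I_j}q_i-s_0\Big).\tag{6}$$

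**Step 3: What the probes measure.** Consider any table. Let $x_i$ be the first coordinate of $\zeta_i$, and let $\bar x$ be its mean over the anchors. Put $c_i:=x_i-\bar x$ on the anchors, where $|c_i|\le2$. Put $c_i:=x_i-\bar x-b_j$ on $\mathcal I_j$, where $|c_i|\le4$. We claim that $\beta$ and $\nu$ can be chosen so that

$$\|\tilde r-\hat r\|\le\varepsilon_1/2,\qquad\hat r_j:=\frac1m\sum_{i\in\mathcal I_j}(c_i)_+.\tag{7}$$

The vector $nq$ is the projection of $1_n+l/(2\nu)$ onto $n\mathcal P(\sigma)$, and this projection ignores common shifts. Up to such a shift and an entrywise error $\mathcal O_\beta(1/\nu)$, the input equals $a$, where

$$a_i:=1+\omega c_i\ \text{ on anchors},\qquad a_i:=s_0+\omega c_i\ \text{ on probes}.$$

Let $u$ be the projection of $a$. By non-expansiveness, the group means of $nq$ and $u$ differ by $\mathcal O_\beta(1/\nu)$.

Let $\tilde u$ be the projection of $a$ onto the larger set of vectors with mean $1$ and entries at least $s_0$. Then $\tilde u_i=\max\{s_0,a_i+\theta\}$, where $\theta$ makes the mean equal to $1$. This mean is at most $1$ at $\theta=0$, and at least $(1-\beta)(1+2\beta)\ge1$ at $\theta=2\beta$. Hence $\theta\in[0,2\beta]$, no anchor is clipped, and

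$$|\tilde u_i-s_0-\omega(c_i)_+|\le2\beta\qquad\text{on probes}.\tag{8}$$

Next we find a feasible point near $\tilde u$. Put $\Delta:=s(\beta)-s_0$, and take $\beta$ small enough that $\Delta\le\omega$. Let $\beta':=km/n\le\beta$. Obtain $\hat u$ from $\tilde u$ by adding $\Delta$ on probes and subtracting $\Delta\beta'/(1-\beta')$ on anchors. Its mean is $1$. Its probe entries lie in $[s(\beta),s_0+6\omega]$, and its anchor entries lie in $[1-3\omega,1+3\omega]$.

The sum of the $np$ smallest entries of $\hat u/n$ is therefore at least

$$\begin{cases}s(\beta)p,&0\le p\le\beta',\\\Lambda(\beta')+(1-3\omega)(p-\beta'),&\beta'\le p\le\frac12,\\1-(1+3\omega)(1-p),&\frac12\le p\le1.\end{cases}$$

Each of these affine functions dominates the convex function $\Lambda$ at both endpoints of its interval, and hence throughout it. By Rado's criterion, $\hat u\in n\mathcal P(\sigma)$.

Put $a':=a+\theta1_n$. The vector $\tilde u-a'$ vanishes on anchors and lies in $[0,4\omega]$ on probes. The two projection properties give

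$$\|u-\tilde u\|^2\le\|a'-u\|^2-\|a'-\tilde u\|^2\le\|a'-\hat u\|^2-\|a'-\tilde u\|^2\le km(8\omega\Delta+2\Delta^2).$$

Together with (8), this yields

$$\omega|\tilde r_j-\hat r_j|\le2\beta+\sqrt{10k\omega\Delta}+\mathcal O_\beta(1/\nu).$$

Since $\Delta\to0$ as $\beta\to0$, a small $\beta$ and then a large $\nu$ give (7). The losses on $\mathcal W$ have range at most $2\nu(1+4\omega)+\mathcal O_\beta(1)$. This is at most $3\nu$ for large $\nu$, because $\omega\le1/9$.

The instance is now fixed. Below, $c'$ and $C'$ denote positive constants that may depend on all choices made so far.

**Step 4: Each group samples the memory.** For a group $\mathcal I$ and a $1$-Lipschitz function $h$, put

$$Z_t:=\frac1{|\mathcal I|}\sum_{i\in\mathcal I}h(x_i^{(t)})-\int h\,dM^{(t)}.$$

Uniform refreshing gives $Z_0=0$ and $Z_{t+1}=(1-\frac1n)Z_t+\xi_t$, where the $\xi_t$ are martingale differences bounded by $4/m$. Azuma's inequality gives $\Pr(|Z_t|>a)\le2\exp(-a^2m^2/(32n))$ for $a>0$.

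Apply this to $h(x)=x$ on the anchors. On each probe group, apply it to $h(x)=(x-b)_+$ for $b$ in a fine finite grid of $[-3,3]$. With (7), we obtain for every $t$

$$\Pr\big(\|\tilde r^{(t)}-r(M^{(t)})\|>\varepsilon_1\big)\le C'e^{-c'n}.\tag{9}$$

**Step 5: Tracking.** Put $\tilde v:=v+\nabla g_0(w)$. It is bounded, since $nq_i$ and $n\rho_i$ are at most $\sup s$.

The point $w^+$ is the projection of $w-\eta v-\eta\nabla g_0(w^+)$ onto $\mathcal W$. Hence $\|w^+-w\|\le C'\eta$, and $w^+$ is within $C'\eta^2$ of the projection of $w-\eta\tilde v$. The target $\hat w(M^{(t)})$ moves by at most $C'/n$ per step.

Let $e_t:=\|w^{(t)}-\hat w(M^{(t)})\|^2$. By (5), (6) and the strong convexity of $\varphi$,

$$e_{t+1}\le(1-\eta)e_t+2\eta AR\|\tilde r^{(t)}-r(M^{(t)})\|+C'(\eta^2+1/n)+\eta\xi'_t,\tag{10}$$

where $\xi'_t:=-2\langle v-\bar v,w-\hat w(M)\rangle$ is a bounded martingale difference.

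Sum (10) over $n$ consecutive times and divide by $n\eta$. By (9) and Azuma's inequality, outside an event of probability $C'ne^{-c'n}$,

$$\frac1n\sum_te_t\le\frac{\varepsilon^2}8+C'\Big(\eta+\frac1{n\eta}\Big).$$

For large $C$, the right side is at most $\varepsilon^2/4$. The Cauchy–Schwarz inequality, Step 1 and a union bound over the windows prove (a).

The vectors $\tilde r$ are bounded, so (9) gives $\mathbb E\|\tilde r-r(M)\|\le2\varepsilon_1$ for large $n$. Taking expectations in (10), for $t\ge n$ and large $C$,

$$\mathbb Ee_t\le R^2e^{-\eta t}+\frac{\varepsilon^2}8+C'\Big(\eta+\frac1{n\eta}\Big)\le\frac{\varepsilon^2}4.$$

Finally, apply (7) to the table with all $\zeta_i=w^*$, for which $\hat r=r(\delta_0)$. Optimality of $w^*$, together with (5) and (6), gives $\|w^*-\hat w(\delta_0)\|\le2A\varepsilon_1\le\varepsilon/2$. Since $r_1=\operatorname{spr}$ and $\operatorname{spr}(\delta_0)=0$, part (b) follows. $\square$

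## A.4 Proof of Lemma 3

**Step 1: A closed curve of moments.** We construct a vector $\psi$ of polynomials and a smooth embedding $c$ of the circle $\mathbb R/2\pi\mathbb Z$ into a Euclidean space, such that

$$c(\phi)+c'(\phi)=\psi(\cos\phi),\qquad c(\pi)=\psi(1).\tag{11}$$

For $j\ge1$, let $T_j$ be the Chebyshev polynomial, and put

$$c_j(\phi):=\cos j\phi+j\sin j\phi,\qquad\psi_j:=(1+j^2)T_j.$$

These satisfy the first identity. They miss the second by $\lambda_j:=1+j^2-(-1)^j>0$. The combinations $c_{j,N}:=c_j-(\lambda_j/\lambda_N)c_N$, with the corresponding polynomials, satisfy both.

*These combinations separate points.* As $N\to\infty$ we have $c_{j,N}\to c_j$, so it suffices to check $c_1,c_2,c_3$. Distinct phases with equal $c_1$ have the form $\pi/4\pm a$ with $\sin a\ne0$. Their $c_2$ values differ by $-2\sin2a$, and their $c_3$ values differ by $-4\sqrt2\sin3a$. These cannot both vanish.

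*They have no common critical point.* At such a point, $c_j'(\phi)/\lambda_j=\cos j\phi+\mathcal O(1/j)$ would be independent of $j$. The sequence $\cos j\phi$ converges only when $\phi=0$ modulo $2\pi$. At that phase, the ratios for $j=1,2$ are $1/3$ and $1$.

By compactness, finitely many combinations give an immersion, which separates all sufficiently close pairs of phases. Finitely many more separate the remaining compact set of pairs. This proves (11).

**Step 2: Dynamics near the curve.** By the tubular neighborhood theorem, there is $\varrho>0$ such that every $p$ within distance $2\varrho$ of the curve has a unique nearest point $c(\Phi(p))$, with $\Phi$ smooth. Let $\mathcal N$ be the closed tube of radius $\varrho$, and put $h(p):=\|p-c(\Phi(p))\|^2$. Consider the vector field

$$Y(p):=\psi(\cos\Phi(p))-p=c'(\Phi(p))-\big(p-c(\Phi(p))\big).$$

The gradient $\nabla h=2(p-c(\Phi))$ is orthogonal to $c'(\Phi)$, so $\langle\nabla h,Y\rangle=-2h$. On the curve, $\langle\nabla\Phi,Y\rangle=1$. Shrink $\varrho$ so that this quantity is at least $1/2$ on $\mathcal N$.

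The moments $p_t:=\int\psi\,dM^{(t)}$ satisfy $p_0=c(\pi)$ and $p_{t+1}=p_t+\frac1n(\psi(x^{(t)})-p_t)$. Let $\phi_t$ be a real lift of $\Phi(p_t)$. Taylor's theorem gives a constant $K\ge1$ such that, for large $n$ and $p_t\in\mathcal N$,

$$h(p_{t+1})\le(1-\tfrac2n)h(p_t)+\mathrm{err}_t,\qquad\phi_{t+1}-\phi_t\ge\tfrac1{2n}-\mathrm{err}_t,\qquad|\phi_{t+1}-\phi_t|\le\tfrac Kn,\tag{12}$$

where $\mathrm{err}_t:=K\big(|x^{(t)}-\cos\phi_t|/n+1/n^2\big)$.

**Step 3: A translation-invariant law.** On $\mathcal N$, let $\Theta(p)$ be the distance from $\Phi(p)$ to $2\pi\mathbb Z$, so that $\cos\Theta=\cos\Phi$. Extend $\Theta$ to a globally Lipschitz function. Enlarge $K$ to exceed the product of its Lipschitz constant and that of $\psi$ on $[-1,3]$. Set

$$\tau:=\frac{\min\{\varrho^2/4,\,1/18\}}{K^2},\qquad\alpha:=\frac{\tau e^{-40}}{4K},\qquad\varepsilon_0:=\frac{\tau^2}{160K}.$$

Let $\operatorname{top}(M)$ be the average of the quantile function of $M$ over $[1-\alpha,1]$. It is weakly continuous and commutes with translations. Therefore

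$$H(M):=\cos\hat\theta(M),\qquad\hat\theta(M):=\Theta\Big(\int\psi\big(x+1-\operatorname{top}(M)\big)\,dM\Big)$$

defines a feedback law. It satisfies

$$|\hat\theta(M^{(t)})-\Theta(p_t)|\le K\big(1-\operatorname{top}(M^{(t)})\big).\tag{13}$$

**Step 4: Induction.** We prove that $p_t\in\mathcal N$ and $\operatorname{top}(M^{(t)})\ge1-\tau$ for all $t\le T$. Both hold at $t=0$. Assume that they hold at all times before $t$.

By (13) and $\varepsilon_0$-following, the sum of $\mathrm{err}$ over at most $n$ consecutive earlier times is at most

$$K(\varepsilon_0+K\tau+1/n)\le3K^2\tau.$$

Then (12) gives $h(p_t)\le3K^2\tau/(1-e^{-2})\le\varrho^2$, so $p_t\in\mathcal N$.

If $t\le20n$, the initial atom at $1$ still has mass at least $e^{-40}\ge\alpha$. Hence $\operatorname{top}(M^{(t)})=1$.

Now let $t\ge20n$. By (12), the phase advances by at least $\frac12-3K^2\tau\ge\frac13$ in every $n$ steps. Over the last $20n$ steps it advances by more than $2\pi+\tau$, in increments of at most $K/n$. Thus $\Theta(p)\le\tau$ at no fewer than $\tau n/(2K)$ of these times. At each such time, (13) gives

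$$H(M)\ge1-\tfrac12(2K\tau)^2\ge1-\tau/2.$$

Among the last $20n$ times, at most $40\varepsilon_0n/\tau=\tau n/(4K)$ have $|x-H(M)|>\tau/2$. So at least $\tau n/(4K)$ of them have $x\ge1-\tau$. Each contributes mass at least $e^{-40}/n$ to $M^{(t)}$. Therefore $M^{(t)}([1-\tau,1])\ge\alpha$, which completes the induction.

The same count near the phase $\pi$ finds times with $x\le-1+\tau$ in the same window, and gives $M^{(t)}([-1,-1+\tau])\ge\alpha$. This proves the oscillation claim. It also gives

$$\operatorname{spr}(M^{(t)})=\tfrac12\int|x-\bar M^{(t)}|\,dM^{(t)}\ge\alpha(1-\tau)\ge\alpha/2.\qquad\square$$

## A.5 Proofs of Theorem 3 and Corollary 1

*Theorem 3.* Apply Theorem 2 to the law of Lemma 3, with accuracy $\min\{\varepsilon_0,\alpha/8\}$ and $x^{(0)}=1$. Call its constant $C_1$. Part (a) and Lemma 3 give the oscillation. They also give $\mathbb E\operatorname{spr}(M^{(t)})\ge\alpha/4$ for $20n\le t\le e^{n/C_1}$. By part (b),

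$$\mathbb Ey_1^{(t)}-y_1^*\ge\alpha/8\tag{14}$$

at these times, for every $\vartheta$. This inequality is preserved by convex combinations.

For $\vartheta=1$, we have $g=-2\nu\omega x$ on $\mathcal W$. Rotate the negative $x$-axis onto the direction $1_d$, and translate $\mathcal W$ into the positive orthant. On the new domain, $g$ equals $(2\nu\omega/\sqrt d)\|w\|_1$ up to a constant. Algorithm 1 commutes with rigid motions. $\square$

*Corollary 1.* Let $\gamma_0$ be the value of $G^2/(2\nu)$ for the instances above. Multiplying $\ell$, $g$ and $\nu$ by $\lambda$, and dividing $\eta$ by $\lambda$, leaves the iterates unchanged.

Given $\eta\in[C/(n\gamma),1/L]$, use this scaling with

$$\lambda:=\max\{2\mu,\ C_1/(n\eta)\},\qquad\vartheta:=2\mu/\lambda.$$

The scaled losses are $\mu$-strongly convex and $2\mu L_0$-smooth. For large $C$,

$$2\mu L_0\le L,\qquad\lambda\gamma_0\le\gamma,\qquad C_1/n\le\lambda\eta\le1/C_1.$$

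The scaled instance is therefore admissible, and (14) applies to it. Its initial gap is at most $C_1\lambda$, so

$$\varepsilon D^{(0)}/\mu\le C_1/(C\gamma_0)<(\alpha/8)^2.$$

Hence $T(\eta,\varepsilon)\ge e^{n/C}$.

For the remaining learning rates, take $\ell_i(w)=\mu w^2/2$ on $\mathbb R$ and $w^{(0)}=1$. Given $t$, let $g$ be the indicator of an interval so long that no trajectory reaches its ends in $t$ steps. Then choose $\nu$ large enough that $G^2/(2\nu)\le\gamma$.

Here $\bar v=\mu w$, so $\mathbb Ew^{(t)}=(1-\eta\mu)^t$. Jensen's inequality gives $T(\eta,\varepsilon)\ge\ln(1/\varepsilon)/(4\eta\mu)$. Since $\eta\le\min\{1/L,C/(n\gamma)\}$, the lower bound follows.

Theorem 1 and $\kappa_\sigma\le\sup s$ give the matching upper bound. $\square$

## A.6 Proof of Theorem 4

Introduce a noise-free table by $\hat l^{(0)}=l^{(0)}$ and $\hat l^+=(1-\frac1n)\hat l+\frac1n\ell(w)$. It stays in $\prod_i\ell_i(\mathcal W)$. Put $\hat q:=q(\hat l)$ and $X:=\|w-w^*\|^2$, and define

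$$b:=\nabla\ell(w^*)^\top(q-\hat q),\qquad Y:=(\hat l-l^*)^\top J(\hat l-l^*),\qquad Z:=\frac1n\sum_i\|\zeta_i-w^*\|^2,$$

$$B:=\sum_iq_iB_{\ell_i}(w^*,w)\ge\tfrac\mu2X,\qquad P:=(\hat q-q^*)^\top(\ell(w)-l^*).$$

Expanding these definitions gives

$$\langle\bar v-\nabla f(w^*),w-w^*\rangle=B+P+\langle b,w-w^*\rangle+\sum_i(q_i+q_i^*-\hat q_i)B_{\ell_i}(w,w^*).$$

The last sum is nonnegative by (3).

The vector $v-\nabla f(w^*)$ is the $i$-th vector in $Q$ minus the centered $i$-th vector in $S$. Its second moment is thus at most $2Q+2S$. Since $w^*=\operatorname{prox}_{\eta g}(w^*-\eta\nabla f(w^*))$, non-expansiveness and Young's inequality give

$$\mathbb E_tX^+\le X-2\eta B-2\eta P+\tfrac{\eta\mu}4X+\tfrac{4\eta}\mu\|b\|^2+2\eta^2(Q+S).$$

Adding and subtracting $nq_i\nabla\ell_i(w^*)$ in $Q$ gives $Q\le4\kappa_\sigma LB+2\gamma^2Z$.

The matrix $J$ is positive semidefinite with $\|J\|\le1/(2n\nu)$, and its columns have $\ell_1$-norm at most $1/(n\nu)$. Also $\mathbb E_tb^+=(1-\frac1n)b$. Therefore

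$$\begin{aligned}Y^+&\le(1-\tfrac1n)Y+\tfrac{2(n-1)}{n^2}P+\tfrac\gamma{n^2}X,\\\mathbb E_t\|b^+\|^2&\le(1-\tfrac1n)\|b\|^2+\tfrac{8\gamma^2}{n^2}(X+Z),\\\mathbb E_tZ^+&=(1-\tfrac1n)Z+\tfrac1nX.\end{aligned}$$

Consider the Lyapunov function

$$W:=X+\frac{\eta n^2}{n-1}Y+\frac{8n\eta}\mu\|b\|^2+4n\eta^2S+\frac{n\eta\mu}8Z.$$

In the resulting bound on $\mathbb E_tW^+$, the terms in $P$ cancel. The terms in $Y$, $\|b\|^2$ and $S$ are multiplied by at most $1-\frac1{2n}$. The coefficient of $Q$ is $6\eta^2$, so the terms in $B$ total at most $-\frac32\eta B\le-\frac34\eta\mu X$.

The coefficient of $X$ is then at most

$$1-\eta\mu\Big(\frac38-\frac{\kappa_\nu}{n-1}-\frac{64\kappa_\nu^2}n\Big)\le1-\frac{\eta\mu}4.$$

Using $\eta\mu\le1/n$, the coefficient of $Z$ is at most

$$\eta\mu\Big(\frac{n-1}8+\frac{76\kappa_\nu^2}n\Big)\le\Big(1-\frac1{2n}\Big)\frac{n\eta\mu}8.$$

Hence $\mathbb E_tW^+\le(1-\eta\mu/4)W$. Initially $b=0$, $Z=X$, $Y\le\gamma X$ and $S\le2(\kappa_\sigma L^2+\gamma^2)X$. These give $W^{(0)}\le2(\kappa+\kappa_\nu)X^{(0)}$, which proves the rate.

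Finally, suppose the loss range is at most $\nu/2$, and let $\bar l$ be the mean of $l$. Then $u_i:=1+(l_i-\bar l)/(2\nu)$ lies in $[\frac34,\frac54]$. The $np$ smallest entries of $u/n$ sum to at least $p-\frac14\min\{p,1-p\}$. This dominates $(2p-1)_+$ and $p^2$, which are the partial sums of the two spectra. Thus $q(l)=u/n$, and (3) holds with a single pool. $\square$
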